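# REVISING NONNEGATIVE MATRICES AS MARGINAL AND CELL DATA ACCUMULATE

Claude

*Autonomous unpublished manuscript*

## 1. ECONOMIC BACKGROUND

A table of transactions is seldom estimated only once. The compiler starts from the matrix $A$ of an earlier year, and information on the current year arrives piecemeal: provisional ranges for the row and column sums, then final figures, then surveys of individual cells. Each time, a table must be issued that is nonnegative and agrees with everything known so far.

The usual tool is the biproportional or RAS estimate, whose existence, uniqueness and computation were settled by Bacharach [1]. Surveyed cells are held fixed and the remainder is fitted again (see [10]). Bacharach's account of the Belgian tests of Paelinck and Waelbroeck [11] points to a weakness. When suspect cells were taken out of the problem, some errors in other cells disappeared. The method had created those errors in order to balance the margins. In the same way, every correction of a cell sets off compensating changes elsewhere, and later data may force them to be undone.

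We ask how much of this compensation is unavoidable. Measure a revision by the sum of the absolute changes in the cells. A compiler who knew all the data in advance would still have to move from $A$ to the nearest matrix fitting them, a distance $\Delta$ say. The question is how the sum of all revisions compares with $\Delta$ when the data are not known in advance.

Theorem 1 gives the answer up to the power of a logarithm. Suppose that the data are consistent bounds on the cells and margins of a real $m\times n$ matrix, and that no bound is ever withdrawn. Then a deterministic rule fits the data exactly at every stage, and its revisions total at most
$$C\log^7(2mn)\,\Delta .$$
The constant $C$ is absolute. The bound is independent of the entries, the pattern of zeros, and the number and order of the announcements. Each estimate can also be kept within a factor $1+\eta$ of the least possible distance from $A$, at the price of a factor $\eta^{-2}$ and of $2mn/\eta$ inside the logarithm. Theorem 2 is the same result for flows in any network.

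Theorem 4 shows the limits of this result. A factor of order $\log n$ is unavoidable. RAS can lose a factor of order $n$ in a single revision. If the true matrix itself moves between observations, every deterministic rule can be made to lose a power of the size of the table.

Mathematically, the problem is one of chasing nested convex bodies [2, 6]. For arbitrary bodies in $d$ dimensions under the $\ell_1$ norm, Bubeck, Klartag, Lee, Li and Sellke [5] obtain the factor $O(\sqrt d\log d)$ and show that order $\sqrt d$ is necessary. Bhattacharya, Buchbinder, Levin and Saranurak [4] obtain $O(\varepsilon^{-1}\log(d/\varepsilon))$ for constraints with nonnegative coefficients, nested or not, provided that upper bounds may be exceeded by a factor $1+\varepsilon$. They also show that, for such constraints in general, exact feasibility brings back the polynomial lower bound. A table that must balance allows no such tolerance. For one exact problem, bipartite matching as vertices arrive, Bernstein, Holm and Rotenberg [3] bound the number of replacements by $O(n\log^2 n)$, and their solutions are integral. I know of no published bound for general transportation or flow constraints that is smaller than a power of the dimension.

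Several ideas in the proof are borrowed. Entropy potentials are standard in this subject [4]. Solving a flow problem approximately and repairing it with a linear routing operator follows Sherman [14]. Lengthening overloaded edges follows Räcke [12], and building the operator from soft neighbourhoods at all scales follows [8, 13]. Lemma 1 is a deterministic relative of the recursive shortest-path method of Kumabe and Yoshida [9]. What is added here is an operator that changes little in total as the lengths rise, together with a scaling process whose potential pays for raising them.

## 2. THE REVISION PROBLEM AND THE REDUCED PROBLEM

For positive weights $c$ we write $\|g\|_c=\sum_e c_e|g_e|$. Products, inequalities and absolute values of arrays are taken entry by entry. The letter $C$ denotes absolute constants, not always the same.

DEFINITION. In the *revision problem* we are given a nonnegative $m\times n$ matrix $A$ and positive cell weights $c$. At each stage $t=1,2,\dots$ we are told a closed interval for every cell, row sum and column sum. An interval may be a point or unbounded, and it is contained in its predecessor. The set $\mathcal F_t$ of nonnegative matrices obeying the intervals of stage $t$ is assumed nonempty. A *rule* chooses $B^t\in\mathcal F_t$ without knowledge of later stages. We put
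$$B^0=A,\qquad \Delta_t=\min_{X\in\mathcal F_t}\|X-A\|_c,\qquad \gamma=\max c/\min c .$$

The constraints of [1] form a single stage, with point intervals for the sums and the interval $\{0\}$ wherever $A$ vanishes.

THEOREM 1. *For $0<\eta\le1$ there is a deterministic rule such that, at every stage $t$,*
$$\|B^t-A\|_c\le(1+\eta)\Delta_t, \tag{1}$$
$$\sum_{k=1}^t\|B^k-B^{k-1}\|_c\le C\eta^{-2}\log^7(2mn\gamma/\eta)\,\Delta_t . \tag{2}$$

The problem has a network form. Take a directed graph with $M$ weighted arcs and no loops. Replace matrices by circulations, that is, real arc flows conserved at every node, and let the intervals bound the flows on the arcs.

THEOREM 2. *Theorem 1 holds for the network problem, with $M$ in place of $mn$.*

Theorem 2 implies Theorem 1. Take a node for each row and column, and one further node $o$. Let the cells flow from rows to columns, the row sums from $o$ to the rows, and the column sums from the columns to $o$. Give the arcs at $o$ the weight $\eta\min c/8$. This increases norms by a factor at most $1+\eta/4$, so it suffices to apply Theorem 2 with $\eta/2$.

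Theorem 2 will in turn be deduced from a special matrix problem. Call rows and columns *lines*. A *pattern* is a set of permitted cells, regarded as the edges of a bipartite graph on the lines. For a matrix $g$ on the pattern, let $\partial g$ be the vector of its row sums and negated column sums.

DEFINITION. In the *reduced problem* we are given a connected pattern with at most $N$ lines and at most $N$ cells, weights $1\le c_e\le N$, and a vector $b$. Lower bounds $0\le L^1\le L^2\le\cdots$ are announced in turn. Stage $t$ is *admissible* if some matrix $X$ on the pattern satisfies
$$X\ge L^t,\qquad \partial X=b,\qquad \|X\|_c\le1 .$$

We write $\ell=\log N$. Since $N$ is only an upper bound, we may assume that it exceeds a suitable absolute constant.

## 3. SPREADING A DISCREPANCY

The process of Section 4 produces tables whose margins are only nearly right. In this section we construct the operator that removes the discrepancy.

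Give the cells positive lengths $w$, and let $d(u,v)$ be the distance between lines $u$ and $v$. A dot denotes differentiation with respect to a parameter, and $\nabla$ denotes the gradient with respect to $w$. We first need a substitute for shortest paths that does not jump when $w$ changes.

LEMMA 1. *For each pair of lines there are a number $D=D(u,v)$ and a matrix $P=P(u,v)$, both smooth in $w$, such that $\partial P=1_u-1_v$ and*

(i) *$\|P\|_w\le D\le3d(u,v)$ and $|P|\le\nabla D$;*

(ii) *$\|\dot P\|_w\le C\ell^3\dot D$ whenever $\dot w\ge0$;*

(iii) *$\nabla D(w')\ge\frac34\nabla D(w)$ whenever $w\le w'\le(1+N^{-9})w$.*

PROOF. Put $k^*=\lceil\log_2N\rceil$ and $p=k^*\ell$. We define $D_k,P_k$ for $0\le k\le k^*$, both being zero when $u=v$. If a cell $e$ joins $u$ and $v$, let $D_0=w_e$ and let $P_0$ be its indicator, with the appropriate sign. For other pairs let $D_0=\infty$. For $u\ne v$ put $S_y=D_k(u,y)+D_k(y,v)$ and
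$$D_{k+1}=\Big(\frac1N\sum_yS_y^{-p}\Big)^{-1/p},\qquad P_{k+1}=\sum_y\pi_y\big(P_k(u,y)+P_k(y,v)\big). \tag{3}$$
Here the probabilities $\pi_y$ are proportional to $S_y^{-p-1}$, and infinite terms are omitted. Take $D=D_{k^*}$ and $P=P_{k^*}$.

We have $\min S_y\le D_{k+1}\le N^{1/p}\min S_y$. Hence $D_k$ is at most $N^{k/p}$ times the least length of a path with at most $2^k$ cells. In particular $D\le3d$.

The derivative of $D_{k+1}$ with respect to $S_y$ is $\zeta_y=N^{-1}(D_{k+1}/S_y)^{p+1}$. Since $N^{-1}\sum_y(D_{k+1}/S_y)^p=1$, the power mean inequality gives $\sum\zeta_y\ge1$. Thus $\pi_y\le\zeta_y$, and $|P_k|\le\nabla D_k$ follows by induction. As $D_k$ is homogeneous of degree one, Euler's identity gives $\|P_k\|_w\le D_k$. This proves (i).

If $\dot w\ge0$, then
$$|\dot\pi_y|\le(p+1)\pi_y\Big(\dot S_y/S_y+\sum_{y'}\pi_{y'}\dot S_{y'}/S_{y'}\Big).$$
Also $\sum\pi_y\dot S_y\le\dot D_{k+1}$ and $\sum\pi_yS_y\le D_{k+1}\le3\min S_y$. Therefore $\sum|\dot\pi_y|S_y\le4(p+1)\dot D_{k+1}$. Differentiating (3), we obtain $\|\dot P_k\|_w\le4k(p+1)\dot D_k$ by induction, which gives (ii).

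In (iii), each $\zeta_y$ falls by a factor at most $(1+N^{-9})^{p+1}$, and there are $k^*$ levels. ∎

In the next lemma each cell also has a mass $\nu_e$. The matrix $\Gamma$ bounds the correction that a cell may be asked to bear. Part (c) limits how far the lengths of heavily burdened cells can rise, and part (d) limits the total change in the operator.

LEMMA 2. *Let $w(s),\nu(s)$, $0\le s\le s_1$, be continuous, piecewise linear and nondecreasing, with $1\le w_e\le N^7$ and $1/N\le\nu_e\le2N$. There are a linear operator $R(s)$, absolutely continuous in $s$, and a matrix $\Gamma(s)\ge0$, both determined by the path up to $s$, such that $\partial Rr=r$ whenever $\sum_vr_v=0$. For an absolute constant $C_0\ge1$ they satisfy:*

(a) *$\|R\partial g\|_w\le C_0\ell^2\|g\|_w$ for every $g$;*

(b) *$|R\partial g|\le C_0\Gamma$ if $w|g|\le\nu$;*

(c) *$\int\langle\Gamma,\dot w\rangle\,ds\le C_0\ell^3\|\nu(s_1)\|_1$;*

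(d) *$\int\|\dot R\,\partial g\|_w\,ds\le C_0\ell^6\|\nu(s_1)\|_1$ if $g(s)$ is piecewise constant and $w|g|\le\nu$ throughout;*

(e) *while one length rises by a factor at most $1+N^{-9}$, the others being fixed, no entry of $\Gamma$ falls below half its starting value.*

PROOF. *The kernels.* Let $T_j=2^j$ and $j^*=\lceil8\log_2N\rceil$, so that no distance exceeds $T_{j^*}$. For $1\le j\le j^*$ put
$$E_j(v,y,u)=\exp\frac{d(y,u)-2d(v,y)}{T_j},$$
$$H_j(v,u)=\sum_y\Big[E_j(v,y,u)\big|_{s=0}+\int_0^sE_j(v,y,u)\,\frac{\dot d(y,u)}{T_j}\,ds'\Big]. \tag{4}$$
This is nondecreasing in $s$. The term $y=v$ equals $\exp(d(v,u)/T_j)$, and when $u=v$ every term is at most 2. Hence
$$H_j(v,u)\ge\exp(d(v,u)/T_j),\qquad H_j(v,v)\le2N .$$

Let $k_j=1/H_j$, let $k_0(v,u)$ be the indicator of $u=v$, and let $k_{j^*+1}=1$. For $0\le j\le j^*$ and a pair of lines $\omega=(u,u')$, define
$$K_j(v,\omega)=k_j(v,u)k_{j+1}(v,u'),\qquad Z_j(v)=\sum_\omega K_j(v,\omega),\qquad \psi_j=K_j/Z_j .$$
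We usually omit the index $j$. The kernel $K$ is at most 1 and nonincreasing in $s$, and $1/(4N^2)\le Z\le N^2$. Put
$$\psi^\#=|\dot K|/Z+\psi|\dot Z|/Z\ \ge\ |\dot\psi| .$$

For a cell $e$ joining $v$ and $v'$, and any $\omega$, we claim that
$$|\psi(v)-\psi(v')|\le\frac{Cw_e}{T_j}\big(\psi(v)+\psi(v')\big),\qquad |\dot\psi(v)-\dot\psi(v')|\le\frac{Cw_e}{T_j}\big(\psi^\#(v)+\psi^\#(v')\big). \tag{5}$$
For $j=0$ this follows from $w_e\ge1$. For $j\ge1$, passing from $v$ to $v'$ changes each term of (4) by a factor at most $\exp(2w_e/T_j)$, because earlier lengths do not exceed the present ones. So both $H_j$ and $\dot H_j$ change by at most this factor. The functions $\psi$, $|\dot K|/Z$ and $\psi|\dot Z|/Z$ are formed from these, and from $H_{j+1}$ and $\dot H_{j+1}$, by sums and a bounded number of products and quotients. Each therefore changes by a factor at most $\exp(Cw_e/T_j)$. Since $\dot\psi$ is the difference of the last two, (5) follows. The control of $\dot H_j$ is the reason for the integral in (4).

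Where $\psi>0$, put
$$h(v,\omega)=\ell+\log(1/\psi),\qquad \lambda(v,\omega)=D(v,u)+D(v,u').$$
Terms with $\psi=0$, which occur only for $j=0$, are omitted below. We have $d(v,u)+d(v,u')\le2T_j\log(1/K)+T_j$ and $\log(1/K)\le3h$. Also the entropy of $\psi(v,\cdot)$ is at most $2\ell$. Thus
$$\lambda\le CT_jh,\qquad \sum_\omega\psi h\le3\ell . \tag{6}$$

We shall also need, for each $v$ and $j$,
$$\int\sum_\omega\psi^\#h\,ds\le C\ell^2 . \tag{7}$$
To see this, note that $\int|\dot Z|/Z\le5\ell$. With (6), this disposes of the second term of $\psi^\#$. For the first term use $h\le7\ell+\log_+(N^{-4}/K)$. The part $7\ell$ contributes at most $35\ell^2$, because $\sum_\omega|\dot K|=|\dot Z|$. As each $K$ is monotone, the other part contributes at most
$$4N^2\cdot N^2\int_0^{N^{-4}}\log(N^{-4}/k)\,dk=4 .$$

*The operator.* Let $\nu_v$ be the total mass of the cells on line $v$, and put
$$\sigma(\omega)=\sum_v\nu_v\psi(v,\omega)>0,\qquad q(v,\omega)=\nu_v\psi(v,\omega)/\sigma(\omega),$$
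$$Q(\omega)=\sum_vq(v,\omega)\big(P(v,u')-P(v,u)\big),\qquad \alpha(\omega)=\sum_vr_v\psi(v,\omega).$$
Define
$$Rr=\sum_j\sum_\omega\alpha_j(\omega)Q_j(\omega),\qquad \Gamma=\sum_j\frac1{T_j}\sum_{v,\omega}\nu_v\psi_j(v,\omega)\nabla\lambda(v,\omega). \tag{8}$$

Now $\partial Q(\omega)=1_u-1_{u'}$. The second marginal of $\psi_j(v,\cdot)$ is the first marginal of $\psi_{j+1}(v,\cdot)$. The sum over $j$ therefore telescopes, from the point mass at $v$ to the uniform distribution. This gives $\partial Rr=r$ when $\sum r_v=0$.

For any $v$ with $\psi(v,\omega)>0$ we have $\sigma\ge\nu_v\psi(v,\omega)$. Also $\nu_y/\nu_v\le2N^3$, the entropy of $q(\cdot,\omega)$ is at most $\ell$, and
$$\log(1/\psi(y,\omega))=\log(1/q(y,\omega))+\log(\nu_y/\sigma).$$
These facts, with (6) and Lemma 1(i), give
$$\sum_yq(y,\omega)h(y,\omega)\le6h(v,\omega),\qquad \|Q(\omega)\|_w\le CT_jh(v,\omega). \tag{9}$$

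*The bounds.* If $g$ is the indicator of a cell $e$, then (5), (9) and (6) bound the contribution of each scale to $\|R\partial g\|_w$ by $C\ell w_e$. There are $O(\ell)$ scales, so (a) follows by linearity.

If $r=\partial g$ with $w|g|\le\nu$, then (5) gives
$$|\alpha(\omega)|\le\frac{C\sigma(\omega)}{T_j},\qquad \Big|\sum_vr_v\dot\psi(v,\omega)\Big|\le\frac C{T_j}\sum_v\nu_v\psi^\#(v,\omega). \tag{10}$$
The first inequality and $|P|\le\nabla D$ prove (b).

For (c), integration by parts with (6) and (7) gives
$$\frac1{T_j}\int\sum_\omega\psi\dot\lambda\,ds\le\frac1{T_j}\sum_\omega\psi\lambda\Big|_{s_1}+\frac1{T_j}\int\sum_\omega\psi^\#\lambda\,ds\le C\ell^2 .$$
The integrand on the left is nonnegative. We may therefore bound $\nu_v$ by $\nu_v(s_1)$ and sum over $v$ and $j$.

For (d), differentiate $Rr$ with $r$ held fixed. There are three kinds of term.

The terms $\dot\alpha Q$ have total norm at most $C\sum_{j,v,\omega}\nu_v\psi^\#h$, by (9) and (10). By (7), the integral of this is at most $C\ell^3\|\nu(s_1)\|_1$.

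For the terms containing $\dot q$, put $\xi_v=\dot\nu_v\psi+\nu_v\psi^\#$. Then $\sigma|\dot q(v,\omega)|\le\xi_v+q(v,\omega)\sum_y\xi_y$. By (6), (9) and (10), these terms have total norm at most $C\sum_{j,v,\omega}\xi_vh$. By (6) and (7), the integral is again at most $C\ell^3\|\nu(s_1)\|_1$.

The terms containing $\dot P$ have total norm at most $C\ell^3\langle\Gamma,\dot w\rangle$, by Lemma 1(ii) and (10). Part (c) now completes the proof of (d).

For (e), let $w_f$ be the rising length. Since $\dot d\le\dot w_f$ and $E_j(v,y,u)\le\exp(d(v,u)/T_j)\le H_j(v,u)$, we have $\dot H_j\le N\dot w_fH_j$. The rise in $w_f$ is at most $N^{-2}$. So $K$ falls by a factor at most $\exp(2/N)$, while $Z$ does not rise and $\nu$ does not fall. Lemma 1(iii) finishes the proof. ∎

## 4. THE PROCESS AND ITS TOTAL REVISION

We now solve the reduced problem. The process keeps a trial table $L+x$, where the positive matrix $x$ estimates the excess of the truth over the current lower bounds $L$. It rescales blocks of $x$ until the discrepancy in the margins is small, and then removes the discrepancy with $R$. If this would overload a cell, the length of that cell is raised.

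There is a danger of circularity. Raising lengths increases the masses, and greater masses may overload further cells. We shall use Lemma 2(c) to show that this feedback has gain less than one.

The treatment of cells that are almost exhausted needs one more lemma. If some matrix $z\ge\beta$ on the pattern has $\partial z=0$, let $z(\beta)$ be the one of least Euclidean norm.

LEMMA 3. *Whenever both are defined, $\|z(\beta)-z(\beta')\|_\infty\le\|\beta-\beta'\|_1$. In particular $\|z(\beta)\|_\infty\le\|\beta^+\|_1$.*

PROOF. Write $z=z(\beta)$ and $z'=z(\beta')$. Decompose $z'-z$ into positive multiples of alternating cycles $\chi$, with entries $0,\pm1$, whose signs agree with those of $z'-z$.

Each such cycle has a cell at which either $\chi_e=-1$ and $z_e=\beta_e$, or $\chi_e=1$ and $z'_e=\beta'_e$. For otherwise a small multiple of $\chi$ could be added to $z$ and subtracted from $z'$. Minimality would then give $\langle z,\chi\rangle\ge0\ge\langle z',\chi\rangle$, contrary to $\langle z'-z,\chi\rangle>0$.

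At such a cell $|z'_e-z_e|\le|\beta'_e-\beta_e|$. The coefficients of the cycles therefore total at most $\|\beta-\beta'\|_1$. For the last assertion take $\beta'=\min(\beta,0)$, so that $z'=0$. ∎

Fix $\eta$ with $1/N\le\eta\le1$, and put
$$\delta=N^{-5},\qquad \kappa=168\,C_0\ell^4,\qquad \varepsilon=\eta/(2C_0\kappa).$$

DEFINITION. The *process* keeps three numbers $\theta_e,w_e,\mu_e$ for each cell. They determine
$$x_e=\frac{N^3}{\mu_e}\exp(-\theta_e/w_e),\qquad \bar x=x+\delta,\qquad \nu=\mu+\delta w,\qquad r=\partial(L+x)-b. \tag{11}$$
Initially $w=c$, $\theta=6\ell c$, $\mu_e=1/N$ and $L=0$. At stage $t$ we set $L=L^t$, and then repeatedly make the first of the following moves that applies.

1. If $w_ex_e>\mu_e$ for some cell, double $\mu_e$.

2. Suppose that a set $I$ of rows and a set $J$ of columns satisfy $\sum_{v\in I\cup J}r_v>\varepsilon\bar x(I,J)$. Here $\bar x(I,J)$ is the sum of $\bar x$ over the cells of the blocks $I\times J'$ and $I'\times J$, primes denoting complements. Add $\varepsilon/4$ to $\theta$ on the first block and subtract $\varepsilon/4$ on the second.

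3. If $\langle c,L+x\rangle>1+\eta$, add $\eta c/4$ to $\theta$.

4. If for some cell $\Gamma_e>\kappa\bar x_e$, or both $x_e<3N\delta$ and $w_e<N^2$, multiply $w_e$ by $1+N^{-9}$.

Moves are carried out linearly in a parameter $s$, and $R,\Gamma$ are those of Lemma 2 for the resulting path $(w,\nu)$. When no move applies, the stage ends with the output
$$Y^t=L+x-\rho+z(\rho-x),\qquad\text{where }\rho=Rr .$$

The blocks in move 2 are those that appear in the existence conditions of [1].

THEOREM 3. *If stage $t$ of the reduced problem is admissible, the process completes stages $1,\dots,t$ in a total number of moves bounded by a polynomial in $N$. Its outputs satisfy*
$$Y^t\ge L^t,\qquad \partial Y^t=b,\qquad \|Y^t\|_c\le1+3\eta,\qquad \sum_{k=2}^t\|Y^k-Y^{k-1}\|_c\le C\eta^{-1}\ell^7 .$$

PROOF. Fix a matrix $X$ showing that stage $t$ is admissible, so that $X\ge L$ throughout. Consider
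$$\Phi=\sum_e\big[(X_e-L_e)\theta_e+w_ex_e\big]. \tag{12}$$
Initially $x_e=N^{-2}$ and $\Phi\le7\ell$. We prove by induction that $\|\nu\|_1\le N$ after every move.

*Step 1: the effect of each move.* Suppose that the bound has held up to the start of a move. During the move $\|\nu\|_1\le2N$, and hence $w_e\le2N^6$. So Lemma 2 applies.

Since $\theta_e/w_e\le\log(N^4/x_e)$, and $x\log(N^4/x)$ is increasing on $(0,\delta]$, we have
$$x_e\theta_e/w_e\le9\ell\,\bar x_e . \tag{13}$$
As $\partial x_e/\partial w_e=x_e\theta_e/w_e^2$, move 4 at most doubles $\bar x_e$. The same is plainly true of moves 2 and 3. These three moves are made only when $x\le\mu\le N$, and move 1 lowers $x$. Thus $x_e\le3N$ always, and (11) gives $\theta\ge w$. In particular $\Phi\ge0$.

Call $\int\|\dot x\|_w\,ds$ the *travel* of a move. The travel of an announcement is the $w$-norm of the rise in $L$. Since $\theta\ge w$, an announcement lowers $\Phi$ by at least its travel.

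Move 1 halves $x_e$. It lowers $\Phi$ by exactly its travel, which is more than half the rise in $\mu_e$.

For the next two moves we use $\partial\Phi/\partial\theta_e=X_e-L_e-x_e$ and $r=\partial(L+x-X)$. In move 2, $\Phi$ falls at the rate $\sum_{I\cup J}r_v$ per unit change of $\theta$. Each $x_e$ changes by a proportion at most $\varepsilon/2$, so this rate stays above half the starting value of $\varepsilon\bar x(I,J)$. The fall is at least $\varepsilon^2\bar x(I,J)/8$, and the travel is at most $\varepsilon\bar x(I,J)/2$.

In move 3, let $U>1+\eta$ be the starting value of $\langle c,L+x\rangle$. Since $w\ge c$, this quantity stays above $(1-\eta/4)U$, whereas $\langle c,X\rangle\le1\le(1-\eta/2)U$. The fall is at least $\eta^2U/16$, and the travel is at most $\eta U/4$.

Thus in moves 1–3 and in announcements, the travel is at most $4/\varepsilon$ times the fall in $\Phi$. Let $G$ be the sum of these falls so far, and let
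$$W=\int\langle\bar x,\dot w\rangle\,ds .$$
By (13), moves of type 4 have raised $\Phi$ by at most $10\ell W$, and their travel is at most $9\ell W$.

*Step 2: closing the induction.* Since $\Phi\ge0$,
$$G\le7\ell+10\ell W,\qquad \|\nu\|_1\le(1+2G)+(\delta N^2+W)\le21\ell(1+W). \tag{14}$$

Consider a move 4 made because $\Gamma_e>\kappa\bar x_e$. By Lemma 2(e), $\Gamma_e\ge\kappa\bar x_e/4$ throughout the move. By Lemma 2(c), all such moves together contribute at most $4C_0\ell^3\|\nu\|_1/\kappa$ to $W$. During the other moves of type 4 we have $\bar x_e\le8N\delta$ and $w_e\le2N^2$, so they contribute at most $16N^4\delta\le1$. By (14) and the choice of $\kappa$,
$$W\le1+\tfrac12(1+W).$$
Hence $W\le3$, $G\le37\ell$ and $\|\nu\|_1\le84\ell\le N$. This completes the induction.

Each move of types 1–3 lowers $\Phi$ by at least $\varepsilon^2\delta/8$. (In move 2 the two blocks contain a cell, since otherwise $\sum_{I\cup J}r_v=0$.) Each move 4 raises $W$ by at least $\delta N^{-9}$. The number of moves is therefore polynomial in $N$. The total travel is
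$$V\le4G/\varepsilon+9\ell W\le C\eta^{-1}\ell^5 .$$

*Step 3: the change in $\rho$.* Call a state *settled* if none of moves 1–3 applies. We use Gale's theorem [7]: a vector of node supplies with sum zero can be routed in an undirected network if and only if no set of nodes has net supply exceeding the capacity of the edges leaving it. In a settled state it gives $r=\partial g$ with $|g|\le\varepsilon\bar x$, and so $w|g|\le\varepsilon\nu$.

Between two successive settled states there is one announcement or one move 4, followed by moves of types 1–3. Marking the later state with primes, we have $w'\le2w$ and
$$\rho'-\rho=(R'-R)\partial g+R'(r'-r).$$
Along this part of the path, $w(s)|g|\le2\varepsilon\nu(s)$. By Lemma 2(d), the $w$-norms of the first terms total at most $C\varepsilon\ell^7$. By Lemma 2(a), those of the second terms total at most $C\ell^2V$.

Let superscripts now denote values at the ends of stages. Since lengths never fall, we conclude that
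$$\sum_{k=2}^t\Big(\|L^k-L^{k-1}\|_{w^{k-1}}+\|x^k-x^{k-1}\|_{w^{k-1}}+\|\rho^k-\rho^{k-1}\|_{w^{k-1}}\Big)\le C\eta^{-1}\ell^7. \tag{15}$$

*Step 4: the output.* At the end of a stage, Lemma 2(b) gives $|\rho|\le C_0\varepsilon\Gamma\le\eta\bar x/2$. Thus $\beta=\rho-x$ satisfies $\beta\le(\delta-x)/2$.

The matrix $X-(L+x-\rho)$ has zero margins and is at least $\beta$, so $z(\beta)$ is defined. It follows that $Y\ge L$ and $\partial Y=b$. Lemma 3 gives $\|z(\beta)\|_\infty\le N\delta$. Since move 3 does not apply,
$$\|Y\|_c\le(1+\eta)+\tfrac12\eta\langle c,\bar x\rangle+N^3\delta\le1+3\eta .$$

It remains to bound the changes in $z(\beta)$. Put $\hat\beta=\max(\beta,-N\delta)$. As $z(\beta)\ge\hat\beta\ge\beta$, we have $z(\hat\beta)=z(\beta)$. By Lemma 3,
$$\|z(\beta^k)-z(\beta^{k-1})\|_c\le N^2\sum_e|\hat\beta^k_e-\hat\beta^{k-1}_e| .$$
There are three cases for a term on the right.

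If $w_e^{k-1}\ge N^2$, the term is covered by (15).

If $w_e^k<N^2$, then $x_e\ge3N\delta$ at the ends of both stages, since move 4 does not apply. Both values of $\hat\beta_e$ then equal $-N\delta$, and the term vanishes.

The remaining case occurs at most once for each cell, and contributes at most $2N^4\delta\le1$ in all.

Together with (15) and $w\ge c$, this proves the theorem. ∎

PROOF OF THEOREM 2. Connected components can be treated separately, so let the network be connected. Subtract $A$ from all flows and bounds, and scale the weights so that $\min c=1$. While $\Delta_t=0$, output the zero flow. Afterwards let $\Delta$ be the least integral power of $1+\eta$ not below $\Delta_t$. Call the stages sharing one value of $\Delta$ a *phase*, and restart the process in each phase.

Within a phase choose units so that $\Delta=1$. Replace each arc, with bounds $[\underline z,\overline z]$, by two opposite arcs. Their flows $f_+$ and $f_-$ are confined to
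$$[\underline z^{\,+},\ \min(1,\overline z^{\,+})]\qquad\text{and}\qquad[\overline z^{\,-},\ \min(1,\underline z^{\,-})],$$
where superscripts denote positive and negative parts. These intervals shrink with $t$, and any flows within them give $f_+-f_-\in[\underline z,\overline z]$. The positive and negative parts of a feasible circulation of norm at most 1 lie within them.

Now form a matrix with a column for each node and a row for each of the $2M$ new arcs. The row of an arc $u\to v$ with flow $f$ has two cells. The cell in column $v$ holds $f$ and has the weight of the original arc. The cell in column $u$ holds $1-f$ and has weight $\eta/(2M)$.

Every row sums to 1. Conservation says that column $u$ sums to the number of arcs leaving $u$. Both bounds on $f$ become rising, nonnegative lower bounds on cells. At each stage of the phase some feasible matrix has norm at most $1+\eta$.

Multiply the weights by $2M/\eta$ and divide the quantities by $2M(1+\eta)/\eta$. We obtain a reduced problem with $N=O(M\gamma/\eta)$ and $N\ge1/\eta$, in which every stage of the phase is admissible. Theorem 3 supplies feasible circulations $f_+-f_-$ of norm at most
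$$(1+\eta)(1+3\eta)\Delta\le(1+15\eta)\Delta_t .$$
Their revisions within the phase total at most $C\eta^{-1}\ell^7\Delta$, and entering the phase costs at most $C\Delta$. The values of $\Delta$ up to stage $t$ sum to at most $C\Delta_t/\eta$. Replacing $\eta$ by $\eta/15$ gives (1) and (2). ∎

The rule is constructive. Each move needs one maximum-flow calculation and the evaluation of explicit formulas. Each stage also needs a minimum-cost flow, to find $\Delta_t$, and a least-squares problem. We have assumed exact real arithmetic, and the constants have not been chosen for practical use.

## 5. SOME COROLLARIES

The first corollary compares the estimates with the true matrix. Neither the error nor the accumulated compensation can be much larger than the change that actually took place.

COROLLARY 1. *In the revision problem, let $X$ be any matrix consistent with the data up to stage $t$. The rule of Theorem 1 has $\|B^t-X\|_c\le(2+\eta)\|X-A\|_c$, and its revisions total at most $C\eta^{-2}\log^7(2mn\gamma/\eta)\|X-A\|_c$.*

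PROOF. Use $\Delta_t\le\|X-A\|_c$ and the triangle inequality. ∎

COROLLARY 2. *In a network with positive costs, let nonnegative lower bounds rise and capacities fall, some circulation remaining feasible. One can maintain an exactly feasible real circulation whose cost is always within a factor $1+\eta$ of the current minimum. The total cost-weighted rerouting is at most $C\eta^{-2}\log^7(2M\gamma/\eta)$ times the final minimum.*

PROOF. Apply Theorem 2 with $A=0$. The norm of a nonnegative flow is its cost. ∎

COROLLARY 3. *Let edges be deleted in any order from a bipartite graph with $n$ vertices on each side, a perfect matching always surviving. One can maintain a doubly stochastic matrix supported on the surviving edges, with total $\ell_1$ change $O(n\log^7 2n)$.*

PROOF. Apply Theorem 1 with $A=0$, unit weights and $\eta=1$. Here $\Delta_t=n$. ∎

## 6. LIMITS OF THE RESULT

All weights in this section are 1. Part (iii) below adapts the Hadamard argument of [5] to matrices.

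THEOREM 4. (i) *For $2\times(n+1)$ matrices, every deterministic rule can be forced to make revisions totalling at least $\frac14(\log n-1)\Delta_t$, with $\Delta_t>0$.*

(ii) *For each $n\ge3$ there is an $n\times n$ problem with known margins and one surveyed cell in which RAS makes a revision of at least $(n-2)\Delta_1/2$, with $\Delta_1>0$.*

(iii) *Suppose that the true matrix $X(t)$ varies on a fixed pattern. A rule sees $X(0)$ and afterwards only the margins, which it must fit with a nonnegative matrix on the pattern. For infinitely many $n$ there is a pattern with $O(n)$ cells on which every deterministic rule can be forced to make revisions totalling at least*
$$C^{-1}n^{1/5}\sum_t\|X(t)-X(t-1)\|_1>0 .$$

PROOF. (i) Let $A$ have first row $(1,0,\dots,0)$ and all column sums 1. Announce that the margins are unchanged and that the first cell is zero. When $k\ge2$ cells of the first row remain free, one of them has an estimate of at least $1/k$. Declare that cell zero. The revisions total at least $\sum_{k=2}^n1/k$, while $\Delta_t=4$.

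(ii) Let $a_{ii}=a_{i,i+1}=a$, with indices taken cyclically. Let $a_{21}=1$, and let the other cells be zero. The true matrix is obtained by adding $\frac12$ to cells $(1,1),(2,2)$ and subtracting $\frac12$ from cells $(1,2),(2,1)$. Its margins are those of $A$. Survey cell $(1,1)$, so that $0<\Delta_1\le2$.

The remaining pattern has just one cycle. A fit to the margins subtracts some $s$ from the cells $(i,i+1)$ with $i\ge2$, adds $s$ to the cells $(i,i)$ with $i\ge3$, and puts $\frac12+s$ in cell $(2,1)$. It is biproportional to $A$ on the remaining cells when
$$(\tfrac12+s)(1+s/a)^{n-2}=(1-s/a)^{n-1}.$$
The root tends to $\frac12$ as $a\to\infty$. The revision is at least $(2n-3)s$, which exceeds $n-2$ for large $a$.

(iii) Let $k$ be a power of 4, and let $h_1,\dots,h_k$ be the rows of a Hadamard matrix of order $k$. Take $k$ disjoint directed paths of $k^{3/2}$ arcs each, with bounds $[-k,k]$, and put $n=k^{5/2}$. Add two hubs $o_1,o_2$ and a return arc $o_2\to o_1$. Join each hub to the start of every path, and the end of every path to each hub. These joining arcs are either open, with bounds $[-k,k]$, or closed, with bounds $\{0\}$. At date 0 all joining arcs are closed and all flows are zero.

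At date $t=1,\dots,k$, open only the joining arcs that make path $i$ run from $o_1$ to $o_2$ if $h_t(i)=1$, and from $o_2$ to $o_1$ otherwise. Fix the return flow at $s_tk$, where $s_t=\pm1$. The vector $y^t$ of the rule's path flows must then satisfy $\langle h_t,y^t\rangle=s_tk$. Choose $s_t$ so that $s_t\langle h_t,y^{t-1}\rangle\le0$. Then $\|y^t-y^{t-1}\|_1\ge k$, and the rule's changes on the path arcs total at least $k^{7/2}$.

The single vector $y^*=\sum_ts_th_t$ satisfies all $k$ equations, with $|y_i^*|\le k$ and $\|y^*\|_1\le k^{3/2}$. Let the true path flows move to $y^*$ at date 1 and stay there. This changes the path arcs by at most $k^3$. The flows and bounds on the other arcs change by $O(k^2)$ at each date, and so by $O(k^3)$ in all.

Finally, represent an arc $u\to v$ with flow $f$ and bounds $[\underline z,\overline z]$ by a row holding $f-\underline z$ in column $v$ and $\overline z-f$ in column $u$. The margins depend only on the bounds. The nonnegative matrices with these margins correspond exactly to the feasible circulations. The true matrix changes by $O(k^3)$ in all, and the estimate by at least $k^{7/2}$. The ratio is of order at least $k^{1/2}=n^{1/5}$. ∎

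For accumulating data with unit weights, the best factor thus lies between the first and the seventh power of the logarithm. We have not determined the exponent, and our results do not cover tables that are required to have integer entries.
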